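# Optimal Coresets for $k$-Segmentation under Powers of the Euclidean Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Long high-dimensional signals are often summarized by a function with $k$ linear pieces. A coreset is a small data structure that gives the fitting cost of every such function up to a factor $1\pm\varepsilon$. For the sum of squared distances, Rosman, Volkov, Feldman, Fisher and Rus constructed a coreset of $O(k\log n/\varepsilon^2)$ tuples, each holding $O(1/\varepsilon^2)$ points.

We determine the optimal size for the sum of $z$-th powers of distances. For every fixed $z>1$, $\Theta(k/\varepsilon^z)$ vectors are sufficient and, in the worst case, necessary. For the sum of distances ($z=1$), $O(k\varepsilon^{-1}\log^3(1/\varepsilon))$ vectors suffice and $\Omega(k/\varepsilon)$ are needed. The upper bounds depend on neither the length nor the dimension of the signal. For $z<2$ they are below the rate $1/\varepsilon^2$ of sampling. The construction maps the residuals of the signal to a sphere and carries the approximation error forward in time, where it is corrected greedily.

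## 1 Introduction

Video features, location traces and prices arrive as long sequences of vectors. Dividing such a sequence into a few linear phases is a basic step in its analysis. The choice of loss matters. A few corrupted frames can dominate a sum of squares, so the sum of distances is often preferred, while higher powers emphasize short events.

A coreset replaces the signal for all candidate segmentations at once, so it can be used with priors or constraints that are chosen later. Rosman et al. [1] built one for the squared loss. We ask how small such a coreset can be, for this loss and for every other power of the distance.

### 1.1 Main Contribution

Our contributions are: (i) A coreset of $O(k/\varepsilon^z)$ vectors for every $z>1$, with an extra factor $\log^3(1/\varepsilon)$ for $z=1$ (Theorem 5). (ii) A variant that is computed in time polynomial in all parameters, at the price of logarithmic factors and a data-independent random table. (iii) Lower bounds of $\Omega(k/\varepsilon^z)$ vectors and $\Omega(dk/\varepsilon^z)$ bits (Theorem 6).

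| | Loss | Vectors stored | Construction time |
|---|---|---|---|
| [1, Theorem 4] | $z=2$ | $O(k\varepsilon^{-4}\log n)$ | $O(nd/\varepsilon^4)$ |
| This paper | $z=2$ | $O(k/\varepsilon^2)$ | $O(nd)$, one pass |
| This paper | $z>1$ | $O(k/\varepsilon^z)$ | $O(nd)+\tilde O(dk)\,2^{\mathrm{poly}(1/\varepsilon)}$ |
| This paper | $z=1$ | $O(k\varepsilon^{-1}\log^3(1/\varepsilon))$ | $O(nd)+\tilde O(dk)\,2^{\mathrm{poly}(1/\varepsilon)}$ |
| Lower bound | $z\ge1$ | $\Omega(k/\varepsilon^z)$ | |

### 1.2 Problem Statement

Fix $z\ge1$, and let $\varepsilon,\delta\in(0,1/2)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $z$, and $\tilde O(\cdot)$ hides powers of $\log(dk/(\varepsilon\delta))$. Real arithmetic, elementary functions and random draws take unit time.

**Definition 1** ($k$-segment). A *signal* $P$ is a sequence $p_1,\dots,p_n\in\mathbb R^d$. A *$k$-segment* is a function $f:[n]\to\mathbb R^d$ together with a partition of $[n]$ into at most $k$ intervals, its *pieces*, on each of which $f$ is affine. Its cost is
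$$\mathrm{cost}(P,f)=\sum_{t=1}^n\|p_t-f(t)\|^z .$$

We write $\mathrm{opt}(P)$ for the minimum cost. An interval is *cut* by $f$ if it is not contained in one piece. Among disjoint intervals, fewer than $k$ are cut. For $x:[n]\to\mathbb R^d$ we put $M_I(x)=\sum_{t\in I}\|x(t)\|^z$ and $M(x)=M_{[n]}(x)$.

**Definition 2** ($(k,\varepsilon)$-coreset). A data structure $D$ with a function $\mathrm{cost}'$ is a *$(k,\varepsilon)$-coreset* for $P$ if every $k$-segment $f$ satisfies
$$|\mathrm{cost}'(D,f)-\mathrm{cost}(P,f)|\le\varepsilon\,\mathrm{cost}(P,f).$$
We say that $D$ *uses $N$ vectors* if it consists of $N$ vectors in $\mathbb R^d$ and some scalars, and $\mathrm{cost}'(D,U\circ f)=\mathrm{cost}'(D,f)$ for every orthogonal map $U$ that fixes these vectors.

The last condition holds whenever $\mathrm{cost}'$ accesses vectors only through inner products, as it does for weighted point sets and for the tuples of [1]. It prevents vectors from being hidden among the scalars.

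### 1.3 Related Work

**Segmentation coresets.** The closest work is [1]. It shows that no set of fewer than $n$ points can serve as a coreset when $k\ge3$. It also introduces the plan that we follow: a bicriteria approximation, and then a partition into intervals of small cost. Its supplement observes that $O(k/\varepsilon^2)$ tuples suffice when the optimal cost is known. For $z=2$, our gains are therefore the constant number of vectors per tuple, the running time and the lower bound. Jubran et al. [2] treat two-dimensional signals under the squared loss and propose other losses as an extension. We know of no earlier coreset of size independent of $n$ for $z\ne2$. Our bicriteria algorithm combines a variant of the elimination in [1] with the pairwise merging of Acharya et al. [3].

**Clustering coresets.** Dimension-free coresets exist for $k$-median [4], and they require $\Omega(k/\varepsilon^2)$ points [5]. See [6] for recent bounds for all powers, and [7] for clustering collections of time series. These summaries are weighted sets of input-like objects, so they do not solve our problem. Our lower bound on vectors uses an orthonormal instance, as [5] does.

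**Sparse approximation.** We use Maurey's empirical method, in the greedy form known as herding [8], and the energy argument of matching pursuit and weak regularity [9, 10]. Carrying an error forward is the idea of sigma-delta quantization. Power series of inner products as kernels on the sphere go back to Schoenberg [11]. Our polynomial-time variant uses random Fourier features [12]. Improving $1/\varepsilon^2$ to $1/\varepsilon$ by sketching the remainder of a crude approximation is reminiscent of Hutch++ [13]. What is new here is the reduction of segmentation to a tracking problem on the sphere, and the solution of that problem with $O(1)$ vectors per interval.

Section 2 describes the coreset and states the results, and Section 3 concludes. Full proofs are in the supplementary material.

## 2 A Coreset for Every Power

The construction rests on three observations.

i) If time is divided into $O(k/\varepsilon^z)$ cells of small cost, then the cells that a query cuts need only crude estimates. This leaves a budget of $O(1)$ vectors per cell.

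ii) For $z\neq2$, this budget is too small to approximate each cell well. However, a linear piece of the query covers consecutive cells. By summation by parts, it suffices that every *prefix sum* of the errors is a Lipschitz function.

iii) In a suitable inner product space, each cell adds $O(1)$ to the squared norm of the accumulated error. Each violation of the Lipschitz condition gives a correction that subtracts at least $1$. So $O(1)$ corrections per cell suffice on average.

### 2.1 Computing the Coreset

Let $Q\ge4$ be an integer, to be chosen close to $\varepsilon^{-z}$.

**Algorithm 1:** PARTITION$(P,k,Q)$

1. Compute an $8k$-segment $g$ with $A:=\mathrm{cost}(P,g)\lesssim\mathrm{opt}(P)$ (Lemma 13). If $A=0$, return $g$ as an exact coreset.
2. Put $r_t=p_t-g(t)$ and $\sigma=A/(kQ)$. Call $t$ *heavy* if $\|r_t\|^z>\sigma$.
3. Within each piece of $g$, split every maximal run of non-heavy times greedily, from left to right, into maximal intervals $B$ with $M_B(r)\le\sigma$. These are the *cells*.
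4. Split each piece of $g$ after every $Q$-th cell. The resulting intervals are the *blocks*.
5. For a cell $B$, let $\ell_B$ be the largest power of two that is at most $|B|$. The cells of one block that share a value of $\ell_B$, in time order, form a *chain*.

Put $w(y)=\sqrt{1+\|y\|^2}$. The inverse stereographic projection
$$\tau(y)=\frac{(2y,\ \|y\|^2-1)}{w(y)^2}$$
maps $\mathbb R^d$ into the unit sphere $\mathbb S\subset\mathbb R^{d+1}$. Let $u_\infty=(0,\dots,0,1)$, and let $K(x,u)=(\|x-u\|/2)^z$ for $x,u\in\mathbb S$. Lipschitz constants on $\mathbb S$ refer to geodesic distance.

For a cell $B$, put $R_B=(\sigma/\ell_B)^{1/z}$, and $x_t=r_t/R_B$ for $t\in B$. Let $\nu_B$ be the measure with weight $w(x_t)^z/\ell_B$ at $\tau(x_t)$ for each $t\in B$. Its total mass satisfies
$$m_B\lesssim |B|/\ell_B+M_B(r)/\sigma\le3. \tag{1}$$
We approximate the functions $F_B(u)=\int K(x,u)\,d\nu_B(x)$ in the following sense.

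**Definition 3** (tracker). Let $B_1,\dots,B_m$ be a chain and $L\ge1$. Functions $\hat F_{B_i}:\mathbb S\to\mathbb R$ form an *$L$-tracker* if there are functions $\tilde F_{B_i}$ such that, for every $i$,
$$\sup_{\mathbb S}|F_{B_i}-\tilde F_{B_i}|\le L/Q\qquad\text{and}\qquad\sum_{j\le i}(\tilde F_{B_j}-\hat F_{B_j})\ \text{ is $L$-Lipschitz.}$$

To return from the sphere to $\mathbb R^d$, define
$$\mathcal TF(y)=w(y)^z\big(F(\tau(y))-F(u_\infty)\big)-\big(F(\tau(0))-F(u_\infty)\big),$$
$$G_B[F](y)=\mathcal TF(y)+\frac{|B|}{\ell_B}\big(w(y)^z-1-\|y\|^z\big).$$

**Definition 4** ($\mathrm{cost}'(D,f)$). The structure $D$ holds $g$, $\sigma$, the heavy points, the endpoints and the value $M_B(r)$ of each cell, and a tracker for each chain. For a $k$-segment $f$, put $h=f-g$ and $y_B=h(\min B)/R_B$. Then
$$\mathrm{cost}'(D,f)=\sum_{t\text{ heavy}}\|p_t-f(t)\|^z+\sum_B\big(M_B(r)+M_B(h)\big)+\sigma\sum_{B\text{ not cut}}G_B[\hat F_B](y_B).$$

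**Theorem 5.** *Let $P$ be a signal of $n$ points in $\mathbb R^d$, and let $k\geq 1$.*

*(i) $P$ has a $(k,\varepsilon)$-coreset that uses $N$ vectors and $O(N)$ scalars, where*
$$N=O(k/\varepsilon^z)\ \text{ if } z>1,\qquad N=O\big(k\varepsilon^{-1}\log^3(1/\varepsilon)\big)\ \text{ if } z=1.$$
*It can be computed with probability $1-\delta$ in time $O(nd)+dk\log^2(k/\delta)\,2^{\mathrm{poly}(1/\varepsilon)}$.*

*(ii) A $(k,\varepsilon)$-coreset of $\tilde O(dk/\varepsilon^z)$ numbers can be computed with probability $1-\delta$ in time $O(nd)+\tilde O(d^2k/\varepsilon^{2z})$. Its evaluation also reads a random table of $\tilde O(d^2/\varepsilon^z)$ numbers that is drawn independently of $P$.*

*In both cases the time to evaluate a query is bounded independently of $n$.*

*Proof outline.* Lemma 12 shows that $L$-trackers give relative error $O(LQ^{-1/z})$ for $z>1$, and $O(LQ^{-1}\log^2Q)$ for $z=1$. Lemmas 10 and 11 supply the trackers for (i) and (ii). Section F completes the proof. $\square$

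**Theorem 6.** *Let $k\ge3$, let $\varepsilon$ be below a constant depending on $z$, and let $n\ge k/\varepsilon^z$.*

*(i) If $d\ge k/\varepsilon^z$, there is a signal for which every $(k,\varepsilon)$-coreset uses $\Omega(k/\varepsilon^z)$ vectors, however many scalars it stores.*

*(ii) For every $d\ge1$, any scheme that encodes signals as $(k,\varepsilon)$-coresets needs $\Omega(dk/\varepsilon^z)$ bits in the worst case. This holds even with free shared randomness and success probability $1/2$.*

### 2.2 Parallel and Streaming Implementation

The restriction of a $k$-segment to a time range is a $k$-segment. Machines that hold disjoint ranges can therefore build coresets separately and add their estimates. For the squared loss, the optimal size can also be maintained online.

**Proposition 7.** *For $z=2$, a deterministic one-pass algorithm maintains a $(k,\varepsilon)$-coreset of $O(k/\varepsilon^2)$ vectors and scalars, in $O(d)$ amortized time per point.*

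## 3 Conclusions

The worst-case size of a segmentation coreset is $\Theta(k/\varepsilon^z)$ vectors for every $z>1$ and $k\ge3$. For $z=1$, a factor $\log^3(1/\varepsilon)$ separates our bounds. For $z\ne2$, we leave open whether the size in Theorem 5(i) can be reached in time polynomial in $1/\varepsilon$, or in one pass. Our upper bounds count real numbers, as in [1], and we have not analyzed finite precision.

---

# Supplementary Material

## A Preliminaries

Let $\Pi_I$ be the least squares projection onto affine functions on an interval $I$.

**Lemma 8.** *For every $x:I\to\mathbb R^d$ and every affine $h$,*
$$|I|\max_I\|h\|^z\le4^zM_I(h)\qquad\text{and}\qquad M_I(x-\Pi_Ix)\le5^zM_I(x-h).$$

*Proof.* The case $|I|=1$ is trivial. Let $N=|I|\ge2$, and let $\bar t$ be the midpoint of $I$. The entries of $\Pi_I$ are
$$\frac1N+\frac{12(t-\bar t)(s-\bar t)}{N(N^2-1)},$$
which are at most $4/N$ in absolute value. By Jensen's inequality, $N\max_I\|\Pi_Ix\|^z\le4^zM_I(x)$. Taking $x=h$ gives the first claim. The second follows from $x-\Pi_Ix=(x-h)-\Pi_I(x-h)$ and Minkowski's inequality. $\square$

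Define the cross term
$$X(x,y)=\|x-y\|^z-\|x\|^z-\|y\|^z.$$
It is homogeneous of degree $z$, and the mean value theorem gives
$$|X(x,y)|\lesssim\|x\|^z+\|x\|\,\|y\|^{z-1}. \tag{2}$$

The map $\tau$ satisfies the standard identities
$$\|\tau(x)-\tau(y)\|=\frac{2\|x-y\|}{w(x)w(y)},\qquad\|\tau(x)-u_\infty\|=\frac2{w(x)}. \tag{3}$$
They give $w(y)^zF_B(\tau(y))=\ell_B^{-1}\sum_{t\in B}\|x_t-y\|^z$ and $F_B(u_\infty)=|B|/\ell_B$. Substituting in the definition of $G_B$ yields
$$G_B[F_B](y)=\frac1{\ell_B}\sum_{t\in B}X(x_t,y). \tag{4}$$

Let $\mathrm{len}(y,y')$ be the integral of $w^{z-2}$ over the segment $[y,y']$ with respect to arc length. It is additive along a line. Call $G:\mathbb R^d\to\mathbb R$ *$L$-tame* if $G(0)=0$ and $|G(y)-G(y')|\le L\,\mathrm{len}(y,y')$ for all $y,y'$. Put
$$\eta(Y)=\int_0^Y(1+s)^{z-2}\,ds.$$

**Lemma 9.**

*(a) If $\|y\|,\|y'\|\le Y$, then $\mathrm{len}(y,y')\lesssim\eta(Y)$.*

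*(b) $X(x,\cdot)$ is $O(w(x)^z)$-tame.*

*(c) $|\mathcal TF(y)|\le4w(y)^z\sup|F|$. If $F$ is $L$-Lipschitz, then $\mathcal TF$ is $O(L)$-tame.*

*Proof.* (a) For $z\ge2$ we have $\mathrm{len}(y,y')\le2Y(1+Y)^{z-2}\lesssim\eta(Y)$. For $z<2$, parametrize the line by arc length $s$ from its point nearest the origin. On the segment, $|s|\le Y$ and $w^{z-2}\lesssim(1+|s|)^{z-2}$. Integrating gives the claim.

(b) Clearly $X(x,0)=0$. We bound the local Lipschitz constant at $y$.

If $\|y\|\ge2w(x)$, the Hessian of $\|\cdot\|^z$ has norm $O(w(y)^{z-2})$ on $[y-x,y]$. So the constant is $O(\|x\|w(y)^{z-2})$.

Otherwise $w(y)\le3w(x)$, and the constant is $O(w(x)^{z-1})$. Since $z\ge1$,
$$w(x)^{z-1}\le3w(x)^z/w(y)\le3w(x)^zw(y)^{z-2}.$$

(c) The first claim and $\mathcal TF(0)=0$ are immediate. By (3), $|F(\tau(y))-F(u_\infty)|\le\pi L/w(y)$, and $F\circ\tau$ has local Lipschitz constant at most $2L/w(y)^2$. Also $\|\nabla w^z\|\le zw^{z-1}$. The product rule bounds the local Lipschitz constant of $\mathcal TF$ by $(\pi z+2)L\,w(y)^{z-2}$. $\square$

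## B Trackers

Fix a chain of $m\le Q$ cells, and write $\nu_i,m_i,F_i$ for the objects of its $i$-th cell. By (1), $m_i=O(1)$. There are $O(kQ)$ cells in all chains together (Lemma 12). After $O(nd)$ preprocessing, alias tables let us sample from any $\nu_i/m_i$ in constant time. Put $J=Q^2$.

### B.1 Greedy corrections

For $x,u\in\mathbb S$, the binomial series gives
$$K(x,u)=\Big(\frac{1-\langle x,u\rangle}2\Big)^{z/2}=\sum_{j\ge0}c_j\langle x,u\rangle^j,\qquad|c_j|\lesssim j^{-1-z/2}\quad(j\ge1).$$
The terms with $j>J$ sum to $O(J^{-z/2})=O(1/Q)$. Put $\Lambda=\sum_{j=1}^J|c_j|\sqrt j$. Then $\Lambda\ge|c_1|>0$, and
$$\Lambda=O(1)\ \text{ if } z>1,\qquad\Lambda=O(\log Q)\ \text{ if } z=1.$$

In the Euclidean space $\bigoplus_{j=1}^J(\mathbb R^{d+1})^{\otimes j}$, define
$$\varphi(x)=\Big(\mathrm{sign}(c_j)\sqrt{\tfrac{|c_j|\sqrt j}{\Lambda}}\;x^{\otimes j}\Big)_j,\qquad\psi(u)=\Big(\sqrt{\tfrac{|c_j|}{\Lambda\sqrt j}}\;u^{\otimes j}\Big)_j .$$
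On $\mathbb S$ we have $\|\varphi\|=1$ and $\|\psi\|\le1$. With $V_i=\int\varphi\,d\nu_i$,
$$F_i(u)=c_0m_i+\Lambda\langle V_i,\psi(u)\rangle\pm O(1/Q). \tag{5}$$

For orthonormal $u,v$, let $a(u,v)$ be the derivative of $\psi$ at $u$ in direction $v$. The derivative of $u^{\otimes j}$ is a sum of $j$ orthonormal tensors. Hence
$$\|a(u,v)\|=1,\qquad\langle a(u,v),\psi(u')\rangle=\frac{\langle v,u'\rangle}\Lambda\sum_{j=1}^J|c_j|\sqrt j\,\langle u,u'\rangle^{j-1}. \tag{6}$$

**Algorithm 2:** TRACK$(\nu_1,\dots,\nu_m)$

Set $E:=0$. For $i=1,\dots,m$:

1. Choose $x$ in the support of $\nu_i$ that minimizes $\|E+V_i-m_i\varphi(x)\|$. Set $\hat V_i:=m_i\varphi(x)$ and $E:=E+V_i-\hat V_i$.
2. While some orthonormal pair $u,v$ has $\langle E,a(u,v)\rangle\ge1$, add $a(u,v)$ to $\hat V_i$ and subtract it from $E$.
3. Output $\hat F_i=\Lambda\langle\hat V_i,\psi(\cdot)\rangle$, stored as $m_i$, $x$ and the pairs $(u,v)$.

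**Lemma 10.** *Algorithm 2 outputs an $O(\Lambda)$-tracker that is described by $O(m)$ vectors and scalars. Trackers with these properties for all chains can be computed with probability $1-\delta$ in time $O(nd)+dk\log^2(k/\delta)\,2^{\mathrm{poly}(Q)}$.*

*Proof.* If $x$ is drawn from $\nu_i/m_i$, then $V_i-m_i\varphi(x)$ has mean zero. So
$$\mathbb E\,\|E+V_i-m_i\varphi(x)\|^2\le\|E\|^2+m_i^2. \tag{7}$$
Thus Step 1 increases $\|E\|^2$ by at most $m_i^2$. By (6), each iteration of Step 2 decreases $\|E\|^2$ by $2\langle E,a(u,v)\rangle-1\ge1$. The total number of iterations is therefore at most $\sum_im_i^2=O(m)$.

Put $\tilde F_i=c_0m_i+\Lambda\langle V_i,\psi(\cdot)\rangle$. By (5), it is within $O(1/Q)$ of $F_i$. After round $i$, the function $\sum_{j\le i}(\tilde F_j-\hat F_j)$ equals a constant plus $\Lambda\langle E,\psi(\cdot)\rangle$. Its derivative at $u$ in a unit tangent direction $v$ is $\Lambda\langle E,a(u,v)\rangle$. Since $a(u,-v)=-a(u,v)$, the stopping rule bounds this by $\Lambda$ in absolute value. This proves the first claim.

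**Running time.** Tensors are never formed, since their inner products are explicit polynomials in inner products of vectors of $\mathbb R^{d+1}$. We make two changes to the algorithm.

First, we shrink the supports. Replace $\nu_i$ by $s=O(Q^2\log(kQ/\delta))$ independent samples, each of weight $m_i/s$. The expected displacement of $V_i$ is at most $m_i/\sqrt s$. By McDiarmid's inequality and a union bound, with probability $1-\delta$ every $V_i$ moves by $O(1/Q)$.

Next, apply Step 1 to the sampled measure $Q^2$ times, starting from $E=0$, and give each chosen point weight $m_i/Q^2$. By (7), $V_i$ moves by at most a further $m_i/Q$. This takes $O(s^2(d+J))$ time per cell. We run Algorithm 2 on the resulting measures and define $\tilde F_i$ from them. As $\|\psi\|\le1$, this changes $\tilde F_i$ by $O(\Lambda/Q)$, which Definition 3 allows.

Second, we search a net in Step 2. The vector $E$ is now built from $O(Q^3)$ vectors of $\mathbb R^{d+1}$. The value $\langle E,a(u,v)\rangle$ is invariant under orthogonal maps that fix them. Its maximum is thus attained in their span extended by at most two dimensions. The value is also $\mathrm{poly}(Q)$-Lipschitz in $(u,v)$. So a net of $2^{\mathrm{poly}(Q)}$ orthonormal pairs in that subspace contains a pair of value at least $1$ whenever the maximum is at least $2$. Restricting Step 2 to this net only doubles the Lipschitz bound. Each chain then takes time $d\cdot2^{\mathrm{poly}(Q)}$. $\square$

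### B.2 Random corrections

**Lemma 11.** *Let $\lambda=\ln(dkQ/\delta)$, and let $Q$ exceed a suitable constant. With probability $1-\delta$, $\lambda^{O(1)}$-trackers for all chains can be computed in time $O(nd+d^2kQ^2)$. They consist of $O(dkQ\log Q)$ numbers and a data-independent table of $O(d^2Q)$ numbers.*

*Proof.* **Features.** Let $\theta$ be a standard Gaussian vector in $\mathbb R^{d+1}$. Then $\mathbb E|\langle\theta,x-u\rangle|^z=cK(x,u)$ for a constant $c>0$.

Put $T=4\sqrt{\ln Q}$, and let $\chi$ be the $2T$-periodic function equal to $|s|^z$ on $[-T,T]$. We have $0\le\chi(s)\le|s|^z$ everywhere, and $\Pr(|\langle\theta,x-u\rangle|>T)\le2/Q^2$. By Cauchy–Schwarz, replacing $|\cdot|^z$ by $\chi$ changes the expectation by $O(1/Q)$.

The derivative $\chi'$ has variation $O(T^{z-1})$ over a period. Hence $\chi(s)=\sum_{j\ge0}\gamma_j\cos(\pi js/T)$ with $|\gamma_j|\lesssim T^z/j^2$ for $j\ge1$. The terms with $j>J$ sum to $O(1/Q)$.

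Let $H=\sum_{j\le J}1/j$. Draw $j\in[J]$ with probability $1/(jH)$, independently of $\theta$, and put $\omega=\pi j\theta/T$ and $\alpha=\gamma_jjH/c$. For all $x,u,v\in\mathbb S$,
$$K(x,u)=\gamma_0/c+\mathbb E\big[\alpha\cos\langle\omega,x-u\rangle\big]\pm O(1/Q),\qquad|\alpha\langle\omega,v\rangle|\le\beta|\langle\theta,v\rangle|, \tag{8}$$
where $\beta=O(T^{z-1}H)=\lambda^{O(1)}$. The table holds $dQ$ independent copies of $(\alpha,\omega)$.

**Construction.** For each cell, store $m_i$ and one sample $\zeta_i\sim\nu_i/m_i$. For $S\subseteq[m]$, take fresh samples $\zeta_i'$ and put
$$Z=\sum_{i\in S}m_i\big(e^{\mathrm i\langle\omega,\zeta_i'\rangle}-e^{\mathrm i\langle\omega,\zeta_i\rangle}\big),\qquad\xi(u)=\alpha\,\mathrm{Re}\big(Ze^{-\mathrm i\langle\omega,u\rangle}\big),\qquad\Delta_S=\mathbb E[\xi\mid\zeta].$$
The function $\Delta_S$ is additive in $S$. By (8), $\tilde F_i:=m_iK(\zeta_i,\cdot)+\Delta_{\{i\}}$ is within $O(1/Q)$ of $F_i$.

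For each dyadic interval $S\subseteq[m]$, let $\hat\Delta_S$ be the average of $d|S|$ copies of $\xi$. The copies use distinct table entries and independent fresh samples. We store only their values of $Z$. Let $\hat\Delta_{\le i}$ be the sum of $\hat\Delta_S$ over the $O(\log Q)$ intervals in the dyadic decomposition of $[i]$, and put
$$\hat F_i=m_iK(\zeta_i,\cdot)+\hat\Delta_{\le i}-\hat\Delta_{\le i-1}.$$
The interval $S$ takes $O(d|S|)$ space and $O(d^2|S|^2)$ time, which gives the stated totals.

**Error.** Each prefix sum in Definition 3 is a sum of $O(\log Q)$ functions $\Delta_S-\hat\Delta_S$. We show that each of them is $O(\beta\lambda)$-Lipschitz except with probability $O(e^{-2\lambda})$. A union bound over the $O(kQ)$ dyadic intervals of all chains then proves the lemma.

Given $\omega$, the variable $Z$ is a sum of $|S|$ independent, bounded, centered terms. Here the randomness is over both $\zeta$ and $\zeta'$. By Hoeffding's inequality, $\Pr(|Z|>Z_0)\le e^{-4\lambda}$ for some $Z_0=O(\sqrt{|S|\lambda})$. By a union bound and Markov's inequality, the following hold except with probability $O(e^{-2\lambda})$:

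- no copy has $|Z|>Z_0$;
- $\Pr(|Z|>Z_0\mid\zeta)\le e^{-2\lambda}\le Q^{-2}$;
- the average of $\|\theta\|^2$ over the copies is at most $(d+1)e^{2\lambda}$.

Put $\xi^\circ=\xi\cdot\mathbf 1[|Z|\le Z_0]$. By (8), $|\partial_v\xi|\le\beta|Z||\langle\theta,v\rangle|$, and $|Z|\lesssim Q$ always. On the events above, replacing $\xi$ by $\xi^\circ$ leaves $\hat\Delta_S$ unchanged. By Cauchy–Schwarz, it changes $\nabla\Delta_S$ by $O(\beta)$.

Now condition on $\zeta$ alone. For fixed $u,v\in\mathbb S$, the $d|S|$ copies of $\partial_v\xi^\circ(u)$ are independent and subgaussian with parameter $O(\beta Z_0)$. Their average deviates from its mean by more than $C\beta\lambda$ with probability at most $2e^{-\Omega(C^2d\lambda)}$. Let $u$ range over an $e^{-5\lambda}$-net of $\mathbb S$, and $v$ over a $\frac12$-net. There are $e^{O(d\lambda)}$ pairs. For a large constant $C$, the gradients of the average and of the mean thus differ by $O(\beta\lambda)$ at all net points $u$, except with probability $e^{-2\lambda}$.

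Finally, the Hessian of $\xi^\circ$ has norm $O(\beta Q^3\|\theta\|^2)$. Its average and its mean therefore both have norm $O(\beta e^{5\lambda})$. Moving from the net to an arbitrary $u\in\mathbb S$ adds $O(\beta)$. $\square$

## C No Smaller Coreset for $k\ge3$

*Proof of Theorem 6.* For a small constant $c\in(0,1)$, put
$$q=\lfloor(k-1)/2\rfloor,\qquad s=\lfloor(c/\varepsilon)^z\rfloor,\qquad m=qs,\qquad\rho=s^{1/z}.$$
For small $\varepsilon$ we have $s\ge8$. Also $m=\Omega(k/\varepsilon^z)$ and $m\le k/\varepsilon^z\le n$.

Consider signals in which $p_1,\dots,p_m$ are unit vectors and all later points are zero. Consider functions $f$ that have norm $\rho$ on a set $S\subseteq[m]$ of size $q$ and vanish elsewhere. These are $k$-segments, and
$$\mathrm{cost}(P,f)=m-q+\sum_{t\in S}\Gamma(a_t)\le(1+2^z)m,$$
where $a_t=-\langle p_t,f(t)\rangle/\rho$ and $\Gamma(a)=(1+\rho^2+2\rho a)^{z/2}$. The function $\Gamma$ increases on $[-1,1]$, and $\Gamma'\gtrsim\rho^{z-1}$ on $[0,1]$.

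Call two signal–query pairs with the same $S$ *separated* if $a_t\ge\max(a_t',0)+1/4$ for all $t\in S$. Their costs differ by $\Omega(q\rho^{z-1})$, and $q\rho^{z-1}=m/\rho\ge\varepsilon m/c$. For small $c$, the difference exceeds $2\varepsilon(1+2^z)m$. So no number approximates both costs to within $1\pm\varepsilon$.

(i) Let $p_t=e_t$ for $t\le m$. Suppose that a coreset uses at most $m/4$ vectors, and let $V$ be their span. The squared lengths of the projections of $e_1,\dots,e_m$ on $V$ sum to at most $m/4$. So there is a set $S$ of $q$ indices $t$ for which the projection of $e_t$ on $V^\perp$ has length at least $1/\sqrt2$.

Let $v_t$ be the unit vector along that projection, and put $f(t)=-\rho v_t$ on $S$. Then $(P,f)$ and $(P,-f)$ are separated. But the reflection in $V$ fixes the stored vectors and maps $f$ to $-f$. The two queries get the same estimate, a contradiction.

(ii) By the Gilbert–Varshamov bound, there are $2^{\Omega(md)}$ strings in $\{\pm1\}^{m\times d}$ that pairwise differ in at least a quarter of their entries. Dividing by $\sqrt d$ turns them into signals.

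For two of these signals $P$ and $P'$, at least $m/8\ge q$ indices $t$ are such that $p_t$ and $p_t'$ differ in at least $d/8$ coordinates. Let $S$ consist of $q$ such indices, and put $f(t)=-\rho p_t$ on $S$. Then $a_t=1$ and $a_t'\le3/4$. So $(P,f)$ and $(P',f)$ are separated, and the two signals need different encodings. For a randomized scheme, first fix a random string on which it succeeds for at least half of the signals. $\square$

## D Balanced Partition

Put $\varepsilon_Q=Q^{-1/z}$ if $z>1$, and $\varepsilon_Q=Q^{-1}\ln^2Q$ if $z=1$.

**Lemma 12.** *Algorithm 1 produces $O(kQ)$ heavy times and cells, and $O(k)$ blocks. If every chain has an $L$-tracker, then every $k$-segment $f$ satisfies*
$$|\mathrm{cost}'(D,f)-\mathrm{cost}(P,f)|\lesssim L\,\varepsilon_Q\,\mathrm{cost}(P,f).$$

*Proof.* **Size.** There are at most $kQ$ heavy times, and hence at most $kQ+8k$ runs. Two consecutive cells of a run have total cost above $\sigma$. So there are at most $3kQ+8k$ cells, and $O(k)$ blocks.

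**The error terms.** Put $W=A+M(h)$. Since $A\lesssim\mathrm{opt}(P)$ and $h=(f-p)+r$, we have $W\lesssim\mathrm{cost}(P,f)$. It suffices to bound the error by $O(L\varepsilon_QW)$.

As $p-f=r-h$, the true cost of a cell is $M_B(r)+M_B(h)+\sum_{t\in B}X(r_t,h(t))$. Put $y_t=h(t)/R_B$ for $t\in B$. By homogeneity and (4),
$$\mathrm{cost}(P,f)-\mathrm{cost}'(D,f)=\mathcal E_1+\mathcal E_2+\mathcal E_3+\mathcal E_4,$$
where
$$\mathcal E_1=\sum_{B\text{ cut}}\ \sum_{t\in B}X(r_t,h(t)),\qquad\mathcal E_2=\sigma\sum_{B\text{ not cut}}\mathcal T(F_B-\tilde F_B)(y_B),$$
$$\mathcal E_3=\sigma\sum_{B\text{ not cut}}\frac1{\ell_B}\sum_{t\in B}\big(X(x_t,y_t)-X(x_t,y_B)\big),\qquad\mathcal E_4=\sigma\sum_{B\text{ not cut}}\mathcal T(\tilde F_B-\hat F_B)(y_B).$$

**Bound on $\mathcal E_1$.** The union $U$ of the cut cells has $M_U(r)\le k\sigma=A/Q$. By (2) and Hölder's inequality,
$$|\mathcal E_1|\lesssim A/Q+(A/Q)^{1/z}M(h)^{1-1/z}\lesssim\varepsilon_QW.$$

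**Bound on $\mathcal E_2$.** On an uncut cell $h$ is affine. So Lemma 8 gives $\sigma\|y_B\|^z=\ell_B\|h(\min B)\|^z\le4^zM_B(h)$. By Lemma 9(c),
$$|\mathcal E_2|\lesssim\frac LQ\sum_B\big(\sigma+M_B(h)\big)\lesssim\frac LQW\le L\varepsilon_QW.$$

**One chain in $\mathcal E_3+\mathcal E_4$.** The pieces of $f$ and the blocks together divide $[n]$ into $O(k)$ intervals, and $h$ is affine on each. Every uncut cell lies in one of them.

Fix such an interval $I$ and a chain, with common values $\ell$ and $R$. Its cells inside $I$ are consecutive in the chain, say $B_a,\dots,B_b$. As $t$ runs over $I$, the point $h(t)/R$ moves monotonically along a line. It stays in the ball of radius $Y=\max_I\|h\|/R$.

By Lemma 9(b) and (1), a cell $B$ contributes $O(\sigma\,\mathrm{len}(y_{\min B},y_{\max B}))$ to $\mathcal E_3$. By additivity and Lemma 9(a), the cells $B_a,\dots,B_b$ together contribute $O(\sigma\eta(Y))$.

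For $\mathcal E_4$, put $\Phi_i=\mathcal T\sum_{j\le i}(\tilde F_{B_j}-\hat F_{B_j})$, with $\Phi_0=0$. Each $\Phi_i$ is $O(L)$-tame by Lemma 9(c). Summation by parts gives
$$\sum_{i=a}^b(\Phi_i-\Phi_{i-1})(y_{B_i})=\Phi_b(y_{B_b})-\Phi_{a-1}(y_{B_a})+\sum_{i=a}^{b-1}\big(\Phi_i(y_{B_i})-\Phi_i(y_{B_{i+1}})\big).$$
In absolute value, this is at most
$$O(L)\big(\mathrm{len}(0,y_{B_b})+\mathrm{len}(0,y_{B_a})+\mathrm{len}(y_{B_a},y_{B_b})\big)\lesssim L\eta(Y).$$
So the chain contributes $O(L\sigma\eta(Y))$ inside $I$, however many of its cells lie there.

**Summing over chains.** Put $Y_I=4(M_I(h)/\sigma)^{1/z}$. By Lemma 8, $Y\le(\ell/|I|)^{1/z}Y_I$. The chains that have a cell inside $I$ belong to one block, so their values $\ell$ are distinct powers of two, each at most $|I|$. Their total contribution is therefore $O(L\sigma\Sigma_I)$, where
$$\Sigma_I=\sum_{j\ge0}\eta(2^{-j/z}Y_I).$$

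For $s\le1$ we have $\eta(s)\lesssim s$. For $s\ge1$ we have $\eta(s)\lesssim s^{z-1}$ if $z>1$, and $\eta(s)=\ln(1+s)$ if $z=1$. Hence
$$\Sigma_I\lesssim1+Y_I^{z-1}\lesssim Q^{1-1/z}\,(1+Y_I^z/Q)\qquad(z>1),$$
$$\Sigma_I\lesssim\ln^2(e+Y_I)\lesssim\ln^2Q\cdot(1+Y_I/Q)\qquad(z=1).$$
The first line uses $s^{z-1}\le1+s^z$ with $s=Y_I/Q^{1/z}$. The second uses $e+Y_I\le Q(1+Y_I/Q)$ and $\ln^2(1+s)\le s$. In both cases
$$\sigma\Sigma_I\lesssim\varepsilon_Q\,\sigma\,(Q+Y_I^z)\lesssim\varepsilon_Q\big(A/k+M_I(h)\big).$$
Summing over the $O(k)$ intervals $I$ gives $|\mathcal E_3+\mathcal E_4|\lesssim L\varepsilon_QW$. $\square$

## E Bicriteria Approximation

**Lemma 13.** *An $8k$-segment $g$ with $\mathrm{cost}(P,g)\lesssim\mathrm{opt}(P)$ can be computed deterministically in $O(nd)$ time.*

*Proof.* If $n\le8k$, take $g=p$. Assume $n>8k$.

For a signal $x$, put $e_x(I)=M_I(x-\Pi_Ix)$. Call $I$ *safe* for $x$ if $e_x(I)=0$, or if there are $2k$ disjoint intervals $I'$ that each satisfy $e_x(I)\le4^ze_x(I')$. We claim that every partition of $[n]$ into safe intervals satisfies
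$$\sum_Ie_x(I)\lesssim\mathrm{opt}(x). \tag{9}$$
Let $f^*$ be an optimal $k$-segment for $x$. By Lemma 8, disjoint intervals that $f^*$ does not cut have total error at most $5^z\mathrm{opt}(x)$. Among $2k$ disjoint intervals, at least $k$ are uncut. Hence every safe interval has error at most $20^z\mathrm{opt}(x)/k$. Fewer than $k$ intervals of the partition are cut, so (9) follows.

**Splitting.** Start with a partition into $4k$ active intervals of length at most $\lceil n/(4k)\rceil$. In each round, compute $e_p$ for every active interval. Keep the $2k$ with the largest errors, or all of them if there are fewer, and retire the others. Among those kept, retire the singletons and bisect the rest.

Every retired interval is safe. Round $i\ge0$ has at most $4k$ intervals, each of length at most $\lceil n/(4k2^i)\rceil$. So there are $O(\log(n/k))$ rounds, and they take $O(nd)$ time in total. Let $g_1$ equal $\Pi_Ip$ on each retired interval $I$. It has $O(k\log(n/k))$ pieces, and $M(p-g_1)\lesssim\mathrm{opt}(P)$ by (9). It follows that $\mathrm{opt}(g_1)\lesssim\mathrm{opt}(P)$.

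**Merging.** Now regard $g_1$ as the signal. For an interval $I$ that is a union of pieces of $g_1$, closed-form sums give $\Pi_Ig_1$ in $O(d)$ time per piece. In the same time we compute
$$\tilde e(I)=\sum_{\text{pieces }I'\subseteq I}|I'|\max_{I'}\|g_1-\Pi_Ig_1\|^z,$$
since each maximum is attained at an endpoint. By Lemma 8, $e_{g_1}(I)\le\tilde e(I)\le4^ze_{g_1}(I)$.

Start from the pieces of $g_1$. While there are more than $8k$ intervals, group them into consecutive disjoint pairs. Merge every pair except the $2k$ whose unions have the largest $\tilde e$. All intervals remain safe for $g_1$, and each round removes at least an eighth of them. The time is $O(dk\log^2(n/k))=O(nd)$.

Let $g$ equal $\Pi_Ig_1$ on each final interval $I$. By (9), $M(g_1-g)\lesssim\mathrm{opt}(g_1)$. Therefore $M(p-g)\lesssim\mathrm{opt}(P)$. $\square$

## F The $(k,\varepsilon)$-Coreset

*Proof of Theorem 5.* By Lemma 13, Algorithm 1 runs in $O(nd)$ time.

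(i) Use the trackers of Lemma 10. By Lemma 12, the relative error is $O(Q^{-1/z})$ for $z>1$, and $O(Q^{-1}\log^3Q)$ for $z=1$. It is at most $\varepsilon/2$ for some $Q=O(\varepsilon^{-z})$ and some $Q=O(\varepsilon^{-1}\log^3(1/\varepsilon))$, respectively.

Store each vector of $\mathbb R^{d+1}$ as a vector of $\mathbb R^d$ and a scalar. Then $D$ has $O(kQ)$ vectors and scalars. The trackers are evaluated through inner products with stored vectors, as in (6). Also $\tau(Uy)=(U\oplus1)\tau(y)$ for orthogonal $U$. So the invariance in Definition 2 holds.

(ii) Use the trackers of Lemma 11. The relative error is $\lambda^{O(1)}\varepsilon_Q$, which is at most $\varepsilon/2$ for some $Q=\tilde O(\varepsilon^{-z})$. The size and time are those of Lemma 11.

**Query time.** Only the sums $M_B(h)$ have a number of terms that depends on $n$. On the intersection of a cell with a piece of $f$, the function $\|h(t)\|^2$ is quadratic in $t$. Round $\|h(t)\|^z$ down to a multiple of $c\varepsilon$ times its maximum on that interval. The rounded sum is found by solving $O(1/\varepsilon)$ quadratic equations. By Lemma 8, the total change is at most $4^zc\varepsilon M(h)$. For a small constant $c$, this is at most $(\varepsilon/2)\,\mathrm{cost}(P,f)$. $\square$

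## G Streaming Implementation

*Proof of Proposition 7.* Put $s=k+\lceil16k/\varepsilon^2\rceil$. Maintain a partition of the times seen so far into intervals. For each interval store its endpoints, $\sum p_t$, $\sum tp_t$ and $\sum\|p_t\|^2$. These sums add under merging, and they give the least squares line and its error in $O(d)$ time.

Each new point starts its own interval. When there are $4s$ intervals, form $2s$ consecutive pairs and, in the manner of [3], merge the $s$ pairs whose unions have the smallest errors. With linear-time selection this takes $O(sd)$ time and removes $s$ intervals. The amortized time per point is thus $O(d)$.

Let $P$ be the signal seen so far. A merged interval has error at most that of each of $s$ disjoint intervals. At least $s-k$ of these are not cut by an optimal $k$-segment of $P$. So every interval has error at most $\mathrm{opt}(P)/(s-k)$.

Let $g$ be the least squares fit on each interval, and put $r=p-g$ and $h=f-g$. Use the estimate $M(r)+M(h)$. On an interval that $f$ does not cut, $r$ is orthogonal to $h$, so the estimate is exact there. The union $U$ of the cut intervals satisfies
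$$M_U(r)\le(\varepsilon/4)^2\,\mathrm{cost}(P,f),\qquad M_U(h)\le(1+\varepsilon/4)^2\,\mathrm{cost}(P,f).$$
By Cauchy–Schwarz, the error is at most $2\sqrt{M_U(r)M_U(h)}\le\varepsilon\,\mathrm{cost}(P,f)$. $\square$
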